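# Two Step Graph Learning with Topology Properties: An Elementary Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—Pavez, Egilmez and Ortega learn a graph with a prescribed topology property by choosing an edge set and then fitting a generalized graph Laplacian on it. Their main theorem says that the fitted graph retains the property, and it bounds the excess cost by the similarities of the discarded edges. We prove this theorem at full strength from two facts about determinants. Joining two connected components by a light edge changes the determinant only to second order, and deleting edges cannot decrease it. The first fact follows from a change of signs, and the second from Gaussian elimination. The proof uses no regularized problem, Lagrange multipliers, matrix inverses or convexity.

## I. INTRODUCTION

Many graph signal processing methods work only on trees, bipartite graphs, or graphs with a given number of components. When the graph is estimated from data, such a requirement becomes a constraint on the estimator. Pavez, Egilmez and Ortega [1] pose this task over the set $\mathbb{L}_n^+$ of positive definite generalized graph Laplacian (GGL) matrices. These are the symmetric positive definite $n\times n$ matrices with no positive entry off the diagonal.

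**Problem 1.** For a symmetric similarity matrix $\mathbf{S}=(s_{ij})$ and a graph family $\mathcal{F}$, minimize

$$\mathcal{J}(\mathbf{L})=-\log\det(\mathbf{L})+\operatorname{tr}(\mathbf{SL})$$

over all $\mathbf{L}\in\mathbb{L}_n^+$ whose graph $\mathcal{G}(\mathbf{L})$ lies in $\mathcal{F}$.

This problem is usually non-convex. The method of [1] fixes an edge set $\tilde{\mathcal{E}}$ with the desired property and minimizes $\mathcal{J}$ over matrices supported on it. The main result, [1, Theorem 4], shows that the output is feasible and bounds its cost relative to a solution $\mathbf{L}^*$ of Problem 1.

The obstacle to such a bound is that $\mathbf{L}^*$ need not be supported on $\tilde{\mathcal{E}}$. The proof in [1] therefore replaces the support constraint by a weighted $\ell_1$ penalty, and develops a structure theory to show that the minimizer is unchanged. We keep the constraint and move $\mathbf{L}^*$ inside it. Our proof consists of two comparisons.

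First, suppose an allowed edge joins two components of the fitted graph. Giving it a small weight $t$ gains order $t$ in the trace and loses only $O(t^2)$ in the log-determinant. This contradicts optimality, and feasibility follows.

Second, we erase the forbidden edges of $\mathbf{L}^*$. The determinant cannot decrease, so the loss is at most the increase in the trace. This gives the error bound.

Section II discusses earlier work and Section III fixes notation. The two comparisons are made in Section IV and combined in Section V. Section VI concludes, and the Appendix proves the one matrix inequality that we use.

## II. RELATED WORK

### A. Error bounds for constrained GGL estimation

The only earlier proof of the theorem that we know is the original one. It introduces a regularized problem and its Karush–Kuhn–Tucker (KKT) system, and passes through six supporting results. Table I shows what happens to each of them here.

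| Step in [1] | Tool in [1] | In this paper |
|---|---|---|
| Entries of $\mathbf{L}^{-1}$ (Lemma 2) | Neumann series | not needed |
| Support of the regularized solution (Theorem 1) | KKT system, Lemma 2 | not needed |
| Penalty equals constraint (Proposition 2) | Theorem 1 | not needed |
| Components and feasibility (Theorem 2, Proposition 3) | KKT system, Theorem 1 | add one edge |
| Cost comparison (Lemma 1) | regularized problem | delete edges, compare determinants |

TABLE I: Ingredients of the two proofs.

Echave-Sustaeta Rodríguez, Abiad and Röttger [2] also bound the loss in likelihood caused by refitting on a subgraph. Their subgraph comes from a spectral sparsifier, whereas the bound studied here holds for any choice of $\tilde{\mathcal{E}}$.

### B. Connected components of estimated graphs

Thresholding the sample covariance identifies the components of the graphical Lasso solution [3], [4]. For the sign constrained estimator of Slawski and Hein [5], corresponding results are given by Lauritzen, Uhler and Zwiernik [6] and in [1, Theorem 2]. Wang, Ying and Palomar [7] refine them to a decomposition along bridges. These works argue through optimality conditions on the inverse matrix.

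The statement of our Proposition 1 is thus known from [1]. Its proof below is the primal form of a single KKT inequality, obtained from the standard symmetry that reverses the signs of a block of variables.

### C. Determinants of M-matrices

Lemma 1 in the Appendix is the symmetric case of a classical comparison theorem that goes back to Ostrowski [8]; see also Fiedler and Pták [9]. The elimination argument is classical too. It belongs to Fan's treatment of M-matrices [10] and to the analysis of incomplete factorizations by Meijerink and van der Vorst [11]. We include it in full. Our contribution is to show that this inequality can replace the regularization theory in the proof of [1, Theorem 4].

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graphs and graph families

We write $\mathbf{A}\succ0$ for positive definiteness and $\mathbf{A}\le\mathbf{B}$ for entrywise inequality. All graphs have vertex set $\mathcal{V}=\{1,\dots,n\}$. The set of unordered pairs $(i,j)$ of distinct vertices is $\mathcal{E}_{full}$. Complements of edge sets are taken in $\mathcal{E}_{full}$, and sums count each pair once.

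A matrix $\mathbf{L}\in\mathbb{L}_n^+$ has edge weights $w_{ij}=-l_{ij}\ge0$ for $i\ne j$. The edges of $\mathcal{G}(\mathbf{L})$ are the pairs with $w_{ij}>0$. The set $\mathbb{L}_n^+(\mathcal{E})$ consists of the matrices in $\mathbb{L}_n^+$ whose edges all belong to $\mathcal{E}$.

**Definition 1** ([1]). A graph family is *monotone* if deleting edges from a member always gives a member. It is *admissible* if it is

- a monotone family,
- the family of graphs with exactly $k$ connected components, for some $k$, or
- the intersection of one family of each of these two types.

### B. The two step algorithm

---

**Algorithm 1** The method of [1]

**Require:** $\mathbf{S}$ and $\mathcal{F}$.

1. Graph topology inference (GTI): choose any $\tilde{\mathcal{E}}$ such that $(\mathcal{V},\tilde{\mathcal{E}})\in\mathcal{F}$ and $s_{ij}>0$ for all $(i,j)\in\tilde{\mathcal{E}}$.
2. Graph weight estimation (GWE): return a minimizer $\mathbf{L}^\#$ of $\mathcal{J}$ over $\mathbb{L}_n^+(\tilde{\mathcal{E}})$.

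---

As in [1], statements about $\mathbf{L}^\#$ and $\mathbf{L}^*$ presuppose that these minimizers exist. We do not use uniqueness.

## IV. ANALYSIS OF THE GWE STEP

In this section we test the optimality of $\mathbf{L}^\#$ against two explicit matrices.

### A. Adding an edge

**Proposition 1** (Components). *The graphs $\mathcal{G}(\mathbf{L}^\#)$ and $(\mathcal{V},\tilde{\mathcal{E}})$ partition $\mathcal{V}$ into the same connected components.*

*Proof.* The first graph is a subgraph of the second. If the partitions differ, some $(i,j)\in\tilde{\mathcal{E}}$ therefore joins two components of $\mathcal{G}(\mathbf{L}^\#)$. Let $\mathbf{L}_t$ be $\mathbf{L}^\#$ with its zero entries in positions $ij$ and $ji$ replaced by $-t$.

Negating the rows and then the columns indexed by the component of $i$ in $\mathcal{G}(\mathbf{L}^\#)$ turns $\mathbf{L}_t$ into $\mathbf{L}_{-t}$ and preserves the determinant. So $\det(\mathbf{L}_t)$ is an even polynomial in $t$, positive at $t=0$, and

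$$\mathcal{J}(\mathbf{L}_t)=\mathcal{J}(\mathbf{L}^\#)-2s_{ij}t+O(t^2). \tag{1}$$

For small $t>0$ we have $\mathbf{L}_t\in\mathbb{L}_n^+(\tilde{\mathcal{E}})$, because positive definiteness is an open condition. Since $s_{ij}>0$, equation (1) contradicts the minimality of $\mathbf{L}^\#$. $\square$

### B. Deleting edges

**Proposition 2** (Cost). *Every $\mathbf{L}\in\mathbb{L}_n^+$, with edge weights $w_{ij}$, satisfies*

$$\mathcal{J}(\mathbf{L}^\#)\le\mathcal{J}(\mathbf{L})+2\sum_{(i,j)\notin\tilde{\mathcal{E}}}s_{ij}w_{ij}. \tag{2}$$

*Proof.* Obtain $\mathbf{M}$ from $\mathbf{L}$ by setting the off-diagonal entries outside $\tilde{\mathcal{E}}$ to zero. Then $\mathbf{L}\le\mathbf{M}$, and $\mathbf{M}$ has no positive off-diagonal entry. Lemma 1 (see the Appendix) gives $\mathbf{M}\succ0$ and $\det(\mathbf{M})\ge\det(\mathbf{L})$. Hence $\mathbf{M}\in\mathbb{L}_n^+(\tilde{\mathcal{E}})$ and

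$$\mathcal{J}(\mathbf{L}^\#)\le\mathcal{J}(\mathbf{M})\le\mathcal{J}(\mathbf{L})+\operatorname{tr}\big(\mathbf{S}(\mathbf{M}-\mathbf{L})\big),$$

which is (2). $\square$

## V. ANALYSIS OF ALGORITHM 1

We can now prove the main theorem. Write $\mathcal{W}_{\mathbf{S}}(\mathcal{E})=\sum_{(i,j)\in\mathcal{E}}s_{ij}$. Let $\mathbf{L}^*$ be any solution of Problem 1, with edge weights $w^*_{ij}$. Put $\bar w=\max_{(i,j)\notin\tilde{\mathcal{E}}}w_{ij}^*$, or $\bar w=0$ if $\tilde{\mathcal{E}}=\mathcal{E}_{full}$.

**Theorem 1** ([1, Theorem 4]). *If $\mathcal{F}$ is admissible and $\mathbf{S}\ge0$, then the output of Algorithm 1 satisfies*

- $\mathcal{G}(\mathbf{L}^\#)\in\mathcal{F}$, *and*
- $|\mathcal{J}(\mathbf{L}^\#)-\mathcal{J}(\mathbf{L}^*)|\le2\bar w\,\{\mathcal{W}_{\mathbf{S}}(\mathcal{E}_{full})-\mathcal{W}_{\mathbf{S}}(\tilde{\mathcal{E}})\}$.

*Proof.* The graph $\mathcal{G}(\mathbf{L}^\#)$ arises from $(\mathcal{V},\tilde{\mathcal{E}})\in\mathcal{F}$ by deleting edges, and it has the same number of components by Proposition 1. It therefore lies in $\mathcal{F}$ in all three cases of Definition 1. Thus $\mathbf{L}^\#$ is feasible for Problem 1. Together with Proposition 2 for $\mathbf{L}=\mathbf{L}^*$, this gives

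$$0\le\mathcal{J}(\mathbf{L}^\#)-\mathcal{J}(\mathbf{L}^*)\le2\sum_{(i,j)\notin\tilde{\mathcal{E}}}s_{ij}w_{ij}^*\le2\bar w\sum_{(i,j)\notin\tilde{\mathcal{E}}}s_{ij}. \tag{3}$$

The last sum equals $\mathcal{W}_{\mathbf{S}}(\mathcal{E}_{full})-\mathcal{W}_{\mathbf{S}}(\tilde{\mathcal{E}})$. $\square$

The following remarks are not needed for the proof.

- *The weighted bound.* The middle inequality in (3) is the finer estimate from which [1] derives its bound for acyclic graphs. The hypothesis $\mathbf{S}\ge0$ enters only in the last inequality.

- *Non-convex penalties.* Neither comparison changes the diagonal. The theorem therefore remains true if an arbitrary function of the diagonal is added to $\mathcal{J}$, in both Problem 1 and the GWE step. One may also add $2\sum_{(i,j)}p(w_{ij})$, where $p$ is nondecreasing, $p(0)=0$, and $\limsup_{t\downarrow0}p(t)/t<s_{ij}$ for all $(i,j)\in\tilde{\mathcal{E}}$. Deleting edges cannot increase this penalty, so (2) persists. The change of cost in (1) becomes $2p(t)-2s_{ij}t+O(t^2)$, which is still negative for small $t>0$.

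- *The constant.* The factor $2$ cannot be lowered in this generality. Let $\mathcal{F}$ contain all graphs, and take $\tilde{\mathcal{E}}=\emptyset$ and $\mathbf{S}=\mathbf{I}+\frac bn\mathbf{1}\mathbf{1}^T$ with $b>0$. The unconstrained minimizer $\mathbf{S}^{-1}=\mathbf{I}-\frac{b}{n(1+b)}\mathbf{1}\mathbf{1}^T$ lies in $\mathbb{L}_n^+$, so it is $\mathbf{L}^*$, while $\mathbf{L}^\#=(1+b/n)^{-1}\mathbf{I}$. The ratio of the error to the bound is
$$\frac{n\log(1+b/n)-\log(1+b)}{(1-1/n)\,b^2/(1+b)},$$
which tends to $1$ when $n\to\infty$ and then $b\to\infty$.

## VI. CONCLUSION

Both guarantees for the algorithm of [1] follow from direct changes to the edges of a graph. Adding one edge shows that weight estimation cannot split a component. Deleting the forbidden edges of an optimal graph produces a competitor whose cost already meets the bound. The sign pattern of a GGL matrix is what makes deletion safe, through the inequality proved below.

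## APPENDIX

### A. Determinants of GGL matrices

**Lemma 1** (Ostrowski). *Let $\mathbf{A}\le\mathbf{B}$ be symmetric $n\times n$ matrices with no positive off-diagonal entries. If $\mathbf{A}\succ0$, then $\mathbf{B}\succ0$ and $\det(\mathbf{B})\ge\det(\mathbf{A})$.*

*Proof.* We use induction on $n$. We have $b_{11}\ge a_{11}>0$, which settles $n=1$. For $n>1$, clear the first row and column of each matrix by symmetric Gaussian elimination. This congruence gives $\operatorname{diag}(a_{11},\mathbf{A}')$ and $\operatorname{diag}(b_{11},\mathbf{B}')$, and affects neither determinants nor definiteness. For $i,j\ge2$ we have $a_{i1}\le b_{i1}\le0$ and $a_{j1}\le b_{j1}\le0$, so

$$a'_{ij}=a_{ij}-\frac{a_{i1}a_{j1}}{a_{11}}\ \le\ b_{ij}-\frac{b_{i1}b_{j1}}{b_{11}}=b'_{ij}\ \le\ b_{ij}.$$

Thus $\mathbf{A}'$ and $\mathbf{B}'$ satisfy the hypotheses. By induction, $\mathbf{B}'\succ0$ and $\det(\mathbf{B}')\ge\det(\mathbf{A}')>0$. Hence $\mathbf{B}\succ0$ and

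$$\det(\mathbf{B})=b_{11}\det(\mathbf{B}')\ge a_{11}\det(\mathbf{A}')=\det(\mathbf{A}).\qquad\square$$
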